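\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\mubar}{\overline{\mu}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\GG}{\mathcal{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{\textbf{Thompson Samplers Can Collude Forever:\\ Monopoly Prices via Mistimed Exploration}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether rival sellers who each set prices by Thompson Sampling must eventually compete. Such sellers see only their own profits and randomize independently. We prove that they can nevertheless collude forever. Our market is a ring of Bertrand duopolies with prices $1,\dots,K$, in which no correlated equilibrium uses a price above $2$. Take any $K\ge10$ and any number $n\ge5K$ of sellers. With positive probability, all but at most two sellers post the monopoly price $K$ in every late round, and every seller earns at least $K-1$ per round in the long run. From suitable priors this probability is arbitrarily close to one. The result allows any sub-Gaussian noise and any slowly varying inflation of the posterior variance. On a coarser price set it allows inflation by $t^\alpha$ for any $\alpha<1$. The cause is the timing of exploration: each seller tests a profitable undercut infinitely often, but only during local price wars, when it does not pay.
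\end{abstract}

\section{Introduction}

A seller who does not know its demand curve can treat pricing as a multi-armed bandit problem, with one arm for each price. Thompson Sampling (TS)~\cite{thompson} is a standard method for this task~\cite{ferreira}, and in a stationary market its regret is logarithmic~\cite{agrawal}. When the competitors also learn, the market is not stationary, and this guarantee says nothing about the prices that result.

Simulations show that independent learning algorithms can end up far above competitive prices without being designed to do so~\cite{calvano,hansen}. This is known as algorithmic collusion. For bandit algorithms, the usual explanation is that identical deterministic learners fall into step, so that nobody ever observes the profit from a unilateral price cut. That explanation suggests that noise, independent randomization, differences between the algorithms, or a large number of sellers should restore competition.

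TS is the natural test of this suggestion, since it draws fresh private randomness in every round and never stops exploring. Whether it is susceptible to collusion is the question raised by Xiong, Chen and Gao~\cite{xiong}. We study its long-run form: \emph{in a Bertrand market whose equilibria are all competitive, do independent Thompson samplers almost surely end up competing?} We show that they do not.

\subsection{Related work}

One line of work proves \textbf{competition}. Mean-based learners~\cite{bichler} and domination-avoiding learners~\cite{nisan} reach competitive prices in Bertrand games. In the prisoner's dilemma, $\varepsilon$-greedy learners with a constant exploration rate do not collude in the long run~\cite{douglas}. The experiments of~\cite{bichler} find lasting high prices only when the sellers run symmetric versions of algorithms such as UCB or Q-learning, and the effect weakens as sellers are added.

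A second line proves \textbf{collusion}. For bandit algorithms, the proofs of~\cite{hansen,douglas} concern two deterministic learners with noiseless payoffs. Banchio and Mantegazza~\cite{banchio} analyze a continuous-time approximation of Q-learning with a constant step size. Other results use algorithms designed to collude~\cite{meylahn}, or a seller who optimizes against a learner~\cite{arun}.

The closest work is~\cite{xiong}. It proves that two Thompson samplers converge to a Nash equilibrium under a condition on the payoff matrices, and reports that collusive outcomes can arise when the condition fails. We know of no earlier proof that TS can sustain near-monopoly profits forever in a Bertrand market with an arbitrarily fine price grid.

Our proof needs a fact from the single-agent theory. Fan and Glynn~\cite{fan} compared the waiting times between pulls with geometric variables, and showed that TS pulls an arm with gap $\Delta$ about $2\log T/\Delta^2$ times. Halder, Pan and Khamaru~\cite{halder} proved the corresponding law $2\gamma\log T/\Delta^2$ when the posterior variance is inflated by $\gamma$; see also~\cite{yan}. We need this law with its exact constant in a nonstationary environment, and we derive the required version by the same waiting-time argument. The noiseless dynamics behind our construction are a form of payoff-assessment learning~\cite{sarin}, and cycles with geometrically growing phases go back to Shapley~\cite{shapley}.

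\subsection{Contributions}

Theorem~\ref{thm:main} shows that independent Thompson samplers can collude permanently. With $n$ sellers, every price between $10$ and $\min\{K,n/5\}$ is sustained forever with positive probability. The sellers may use different variance schedules, and their profits may be noisy. For large $K$, the profits at the top of this range exceed those of every coarse correlated equilibrium (Proposition~\ref{prop:eq}), so no group of no-regret learners could earn them. Proposition~\ref{prop:poly} shows that even polynomial inflation of the variance does not rule out collusion.

The proof identifies a mechanism that does not rely on sellers experimenting in step. A local price war travels around the market, and TS concentrates each seller's exploration at the moments when the war reaches it or leaves it.

\section{Bertrand competition and Thompson Sampling}

There are $n$ sellers of an identical good, indexed modulo $n$, with zero costs. In each round seller $i$ posts a price $p_i\in\{1,\dots,K\}$. There are also $n$ buyers, each of whom values one unit at $K$. Buyer $i$ compares sellers $i$ and $i-1$, buys from the cheaper one, and prefers seller $i$ in a tie. This is a Bertrand network~\cite{babaioff} on a cycle, with ties going to the home seller. The expected profit of seller $i$ is
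\begin{align}
\label{eq:payoff}
u_i(p)=p_i\,\big(\I\{p_i\le p_{i-1}\}+\I\{p_i<p_{i+1}\}\big).
\end{align}
We call $i-1$ the predecessor of $i$, and $i+1$ its successor.

Seller $i$ observes only its own profit, which is $u_i(p)$ plus noise. The conditional law of the noise may depend on the current prices and on past prices and profits. We assume only that each seller's noise is conditionally centered and $\sigma$-sub-Gaussian for some $\sigma\ge0$. This covers Gaussian noise, bounded noise and no noise.

Each seller runs Algorithm~\ref{alg:ts} with its own independent Gaussian draws.

\begin{algorithm}[h]
\caption{Thompson Sampling for seller $i$}\label{alg:ts}
\begin{algorithmic}
\State \textbf{Input:} a variance schedule $\gamma_i:[1,\infty)\to(0,\infty)$.
\State \textbf{Initialize:} $N_{i,p}=1$ and $\muhat_{i,p}=0$ for every price $p$.
\For{$t=1,2,\dots$}
\State Draw independent $Z_{i,p,t}\sim\mathcal N(0,1)$ and form the samples $\muhat_{i,p}+Z_{i,p,t}\sqrt{\gamma_i(t)/N_{i,p}}$.
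\State Post the price $p$ with the largest sample, and observe the profit $X$.
\State Set $N_{i,p}\gets N_{i,p}+1$, and then $\muhat_{i,p}\gets\muhat_{i,p}+(X-\muhat_{i,p})/N_{i,p}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The choice $\gamma_i\equiv1$ gives TS with Gaussian priors as in~\cite{agrawal}. Larger values inflate the posterior variance and increase exploration. Unless stated otherwise, we assume that
\begin{align}
\label{eq:gamma}
\gamma_i\text{ is nondecreasing}\qquad\text{and}\qquad \gamma_i(2t)/\gamma_i(t)\to1\quad\text{as }t\to\infty .
\end{align}
All positive constants satisfy~\eqref{eq:gamma}, as do all positive powers of $\log(et)$. The condition implies $\gamma_i(t)=t^{o(1)}$. We write $N_{i,p}(t)$ and $\muhat_{i,p}(t)$ for the statistics after round $t$.

\section{Competitive and collusive outcomes}

We first record what equilibrium play can earn. The arguments are standard for Bertrand games and auctions~\cite{jann,nadav,feldman}, and Appendix~\ref{app:props} gives them for our market.

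\begin{proposition}
\label{prop:eq}
In the game~\eqref{eq:payoff}, every correlated equilibrium, and hence every Nash equilibrium, uses only the prices $1$ and $2$. In every coarse correlated equilibrium, the expected profit averaged over the sellers is at most $2K/e+2$.
\end{proposition}

As in~\cite{hansen,douglas}, we use the word collusion for an outcome. It implies neither intent nor a scheme of threats.

\begin{definition}
The sellers \emph{collude permanently at price $H$} if both of the following hold.
\begin{itemize}
\item[(i)] In every sufficiently late round, at least $n-2$ sellers post $H$.
\item[(ii)] For every seller, the average profit over the first $t$ rounds has lower limit at least $H-1$ as $t\to\infty$.
\end{itemize}
\end{definition}

Such play is far from equilibrium. A seller whose two neighbors post $H$ earns $H$ by matching them and $2(H-1)$ by posting $H-1$. So in every late round, all but a few sellers could nearly double their profit.

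\section{Permanent collusion under Thompson Sampling}

TS keeps trying the price $H-1$, so one expects it to discover this gain. But what a seller learns about a price depends on when the price is tried. TS tries a poorly rated price when its sample exceeds the estimate of the favorite price. If that estimate rises by a constant, the chance of a trial falls by a power of $t$. This has the following effect.

\begin{quote}
\emph{If the estimate of its favorite price oscillates, a Thompson sampler eventually explores only near the low points of the oscillation.}
\end{quote}

\noindent We construct play in which these low points always fall within a price war.

\subsection{Theoretical guarantees}

\begin{theorem}[Permanent collusion]
\label{thm:main}
Let $H$ be an integer with $10\le H\le\min\{K,n/5\}$. Suppose that every seller runs Algorithm~\ref{alg:ts} with a schedule satisfying~\eqref{eq:gamma}. Then the sellers collude permanently at price $H$ with positive probability.

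More precisely, there are sets $\WW_t$ of values of the statistics $(N_{i,p},\muhat_{i,p})_{i,p}$, and numbers $\delta_t\to0$, such that the following hold for all large $t$.
\begin{itemize}
\item[(a)] The statistics after round $t$ lie in $\WW_t$ with positive probability.
\item[(b)] Given any history of length $t$ whose statistics lie in $\WW_t$, the sellers collude permanently at price $H$ with conditional probability at least $1-\delta_t$.
\end{itemize}
\end{theorem}

Section~\ref{sec:outline} outlines the proof, and Appendices~\ref{app:main} and~\ref{app:lemmas} give it in full. Taking $H=K$ yields long-run profits of at least $K-1$, against the bounds $2$ and $2K/e+2$ of Proposition~\ref{prop:eq}.

\paragraph{Priors and other algorithms:}
When the schedules are constant, the statistics after round $t$ can be read as independent Gaussian priors. Part (b) then gives priors under which ordinary TS colludes forever with probability arbitrarily close to one. The sets $\WW_t$ are defined by inequalities, so these prior means need not be tuned exactly. Part (b) also remains true if any subset of the sellers runs UCB, that is, replaces $Z_{i,p,t}$ by $\sqrt{2\log t}$. Its proof uses the draws only through properties (G1) and (G2) of Appendix~\ref{app:main}, which UCB satisfies trivially.

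\paragraph{Heavier exploration:}
Condition~\eqref{eq:gamma} keeps the amount of exploration subpolynomial. On a coarser price set, collusion survives almost linear amounts.

\begin{proposition}
\label{prop:poly}
Let $H\ge11$ be odd, let $n\ge5H$, and restrict the prices to $\{1,\dots,(H+1)/2\}\cup\{H\}$. Every correlated equilibrium still uses only the prices $1$ and $2$. Suppose that the schedules are nondecreasing and that $\gamma_i(t)=O(t^\alpha)$ for some $\alpha\in[0,1)$. Then, with positive probability, the average profit of every seller has lower limit at least $H-1$.
\end{proposition}

\section{Outline of Proof of Theorem~\ref{thm:main}}
\label{sec:outline}

From here on we divide all prices and profits by $H$, so that the collusive price is $1$. This only rescales $\sigma$ and the schedules. Put
\begin{align}
\label{eq:constants}
g=\frac1{2H},\qquad \ell=1-g,\qquad M=\frac{\lceil H/2\rceil}{H},\qquad h=2M-\ell .
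\end{align}
We call the prices $1$ and $M$ \emph{active}, and all other prices \emph{dormant}.

\subsection{A traveling price war}

Each seller has an \emph{incumbent} active price, which it currently posts. Its other active price is its \emph{reserve}, whose estimate is frozen near $\ell$. The \emph{surplus} of a price is its count times the excess of its estimate over $\ell$. When all sellers post active prices, the surplus of a seller's incumbent changes as follows.
\begin{center}
\begin{tabular}{llcc}
own price & relevant neighbor & profit & change per round\\ \hline
$1$ & predecessor posts $1$ & $1$ & $+g$\\
$1$ & predecessor posts $M$ & $0$ & $-\ell$\\
$M$ & successor posts $1$ & $2M$ & $+h$\\
$M$ & successor posts $M$ & $M$ & $-(\ell-M)$
\end{tabular}
\end{center}
A seller switches to its reserve when this surplus runs out. The old incumbent is then frozen near $\ell$ in turn.

Suppose that around time $t$ only seller $0$ posts $M$. Seller $1$ earns nothing and spends a surplus of order $gt$, after which it cuts its price to $M$. Seller $0$ now earns only $M$. Its surplus is small, so it returns to the price $1$ before seller $2$ cuts. The picture has moved one step around the ring, and time has grown by a constant factor. At every switch the old price earns less than $\ell$ and the new price earns more. Switches are therefore quick, and their effects on the frozen estimates are summable.

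\subsection{Why undercutting is never discovered}

At each of its switches, a seller has one neighbor at $M$ and one at $1$. Whichever side they are on, \eqref{eq:payoff} shows that a dormant price $p$ then earns
\begin{align}
\label{eq:v}
v(p)=\begin{cases}2p,&p<M,\\ p,&M<p<1,\\ 0,&p>1.\end{cases}
\end{align}
In all cases $v(p)\le1-1/H$, so $\Delta_p:=\ell-v(p)\ge g$.

Near a switch, the seller's best estimate is close to $\ell$. TS then tries $p$ until its count is about $2\gamma_i(t)\log t/\Delta_p^2$. The seller's next switch comes within a constant factor in time, over which $\gamma_i(t)\log t$ changes by a factor $1+o(1)$. Until then, even the largest sample of $p$ is barely above $\ell$. In the meantime the estimate of the incumbent has risen above $\ell$ by a constant. Hence $p$ is not tried while both neighbors post $1$, and its estimate stays near $v(p)$.

\section{Discussion}

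Independent randomization, noisy profits, unequal variance schedules and a large number of sellers do not together guarantee that Thompson samplers compete. In a stationary problem it is efficient to explore only when an alternative could plausibly be best. In a game, the same rule ties the times of exploration to the behavior of the rivals, and the resulting bias can last forever.

The result has limits. From the default prior we prove only that the probability of collusion is positive. The lower bound implicit in the proof is extremely small, and we do not claim that typical runs collude. The construction also uses the home seller's advantage in ties, and a number of sellers proportional to the price sustained. It remains open whether permanent collusion can be likely from an uninformative prior, and whether it can occur in the classical Bertrand duopoly with a fine price grid.

\appendix

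\section{Proof of Main Theorem}
\label{app:main}

\subsection{Notation}

We keep the normalization and notation of~\eqref{eq:constants} and~\eqref{eq:v}. Since $H\ge10$,
\begin{align}
\label{eq:facts}
g\le\tfrac1{20},\qquad g\le h\le3g,\qquad \tfrac25\le\ell-M\le\tfrac12,\qquad b:=\frac{h}{\ell-M}\le\tfrac38,\qquad g\le\Delta_p\le1-g .
\end{align}
Put $\zeta=g^3/3$. The remaining constants are chosen in this order:
\begin{enumerate}
\item $\eta>0$ is small in terms of $H$ alone;
\item $\kappa_0>0$ is given by Lemma~\ref{lem:reach}, and $\kappa=4^{-n}\min\{\kappa_0,\zeta/2\}$;
\item the starting time $t_0$ is large in terms of all other parameters.
\end{enumerate}
The constants in $O(\eta)$ and $O(\eta t)$ depend only on $H$. Other $O(\cdot)$ and $o(\cdot)$ terms may depend on all fixed parameters, but not on the history. We also use an exponent $\omega$, which equals $1$ except in the proof of Proposition~\ref{prop:poly}. In both cases $\gamma_i(t)\le t^{1-\omega+o(1)}$.

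For $t\ge t_0$, let $\mubar_{i,p}(t)$ be the value of $\muhat_{i,p}(t)$ with the noise of all rounds after $t_0$ removed. We call it the \emph{mean} of the price. Thus $\mubar=\muhat$ at time $t_0$, and each later posting averages the expected profit of that round into $\mubar$. For a dormant price $p$, define the nondecreasing function
\[
\Lambda_{i,p}(t)=\frac{2\gamma_i(t)\log t}{(\Delta_p+4\eta)^2}.
\]

Given incumbents $x\in\{M,1\}^n$, let $y_i$ be the reserve of seller $i$. Its surplus and its \emph{gap} are
\[
S_i=N_{i,x_i}\,(\mubar_{i,x_i}-\ell),\qquad G_i=\mubar_{i,x_i}-\mubar_{i,y_i}.
\]
We will maintain the following conditions at the start $t$ of every switch, for all sellers $i$, all dormant prices $p$, and some tolerance $\xi\le\eta$.
\begin{itemize}
\item[(R1)] $|\mubar_{i,y_i}-\ell|\le\xi$ and $G_i\ge4t^{-\omega/3}$.
\item[(R2)] $|\mubar_{i,p}-v(p)|\le\eta$.
\item[(R3)] $N_{i,M}\ge\kappa t$, $N_{i,1}\ge\kappa t$ and $N_{i,p}\ge\Lambda_{i,p}(\kappa t)$.
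\end{itemize}

Let $q_k=(1-g/4)(1-2g/3)^{k-2}$. Since $n\ge5H$, we have $q_{n-1}\le e^{-(n-3)/(3H)}\le1/4$.

\begin{definition}
There is a \emph{wave at seller $f$} at time $t$ if sellers $f-1$ and $f$ have incumbent $M$, all other sellers have incumbent $1$, and
\begin{equation}
\label{eq:wave}
\begin{gathered}
|S_f|\le2\eta t,\qquad 0.5\,hgt\le S_{f-1}\le1.1\,hgt,\\
(1-q_k)gt\le S_{f-k}\le(g+\eta)t\quad\text{for }2\le k\le n-1 .
\end{gathered}
\end{equation}
The set $\WW_t$ consists of the statistics for which, with $\mubar=\muhat$, there is a wave at seller $0$, (R1) holds with $\xi=\eta/2$, (R2) holds, all active counts are at least $\kappa_0t$, and all dormant counts satisfy $N_{i,p}\ge\Lambda_{i,p}(t)$.
\end{definition}

\subsection{Three lemmas}

Let $\GG$ be the event that the following hold for all sellers $i$ and all prices $p$.
\begin{itemize}
\item[(G1)] $|Z_{i,p,s}|\le(1+\eta)\sqrt{2\log s}$ for all $s>t_0$.
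\item[(G2)] For every integer $s\ge t_0$, some round $s'\in(s,s+s^{1-\eta}]$ has $Z_{i,p,s'}\ge(1-\eta)\sqrt{2\log s}$.
\item[(G3)] $|\muhat_{i,p}(s)-\mubar_{i,p}(s)|\le N_{i,p}(s)^{-2/5}$ for all $s\ge t_0$.
\end{itemize}

\begin{lemma}
\label{lem:good}
Given any history with statistics in $\WW_{t_0}$, the event $\GG$ has conditional probability at least $1-\delta_{t_0}$, where $\delta_{t_0}\to0$ as $t_0\to\infty$.
\end{lemma}

On $\GG$ the analysis is deterministic. The next lemma describes a single switch. In its applications, $j$ is the next seller to switch and $r$ is the one that switched most recently.

\begin{lemma}[One switch]
\label{lem:switch}
Suppose that $\GG$ holds, and that (R1)--(R3) hold at a time $t\ge t_0$ for incumbents $x$ and a tolerance $\xi\le\eta$. Let $j\ne r$ be sellers, each with one neighbor at $M$ and one at $1$ in $x$, such that
\[
u_j(x)\le\ell-g,\qquad u_j(y_j,x_{-j})\ge\ell+g,\qquad u_r(x)\ge\ell+g .
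\]
Put $L_i(d)=S_i(t)+d\,(u_i(x)-\ell)$, and let $D$ be the zero of $L_j$. Assume that $\zeta t\le D\le t/2$, and that $L_i(0)\ge\zeta t$ and $L_i(D)\ge\zeta t$ for all $i\notin\{j,r\}$. Then there is a time $t'=t+D+O(\eta t)$ with the following properties.
\begin{itemize}
\item[(a)] In each round of $(t,t']$ at most one seller deviates from $x$, and that seller is $j$ or $r$.
\item[(b)] All but $o(t)$ of these rounds have profile $x$, and all active means stay above $\ell-\eta-o(1)$.
\item[(c)] At time $t'$, (R1) and (R2) hold for the incumbents $(y_j,x_{-j})$ with tolerance $\xi+t^{-\omega/4}$. The new surpluses satisfy $|S_j|\le2\eta t'$ and $S_i=L_i(t'-t)+o(t)$ for $i\ne j$.
\item[(d)] $N_{j,p}(t')\ge\Lambda_{j,p}(t)$ for every dormant price $p$.
\end{itemize}
\end{lemma}

\begin{lemma}
\label{lem:reach}
There is $\kappa_0>0$ such that, for all large $t$, the statistics after round $t$ lie in $\WW_t$ with positive probability.
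\end{lemma}

Lemma~\ref{lem:reach} is part (a) of Theorem~\ref{thm:main}. By Lemma~\ref{lem:good}, part (b) follows once we show that a start in $\WW_{t_0}$ leads to permanent collusion on $\GG$.

\subsection{The wave advances by one seller}
\label{sec:advance}

Suppose that there is a wave at seller $0$ at time $t$. We apply Lemma~\ref{lem:switch} twice to obtain a wave at seller $1$. Conditions (R1)--(R3) are checked in Section~\ref{sec:induction}. Since seller $1$ is seller $-(n-1)$, we have
\begin{align}
\label{eq:S1}
0.75\,gt\le S_1(t)\le(g+\eta)t .
\end{align}

\paragraph{Seller $-1$ raises its price.}
Take $j=-1$ and $r=0$. Each has one neighbor at $M$ and one at $1$. Seller $-1$ earns $M$, and would earn $1=\ell+g$ at its reserve. Seller $0$ earns $2M\ge1$, seller $1$ earns $0$, and all others earn $1$. By~\eqref{eq:facts} and~\eqref{eq:wave},
\[
g^2t\le D=\frac{S_{-1}(t)}{\ell-M}\le1.1\cdot\tfrac38\,gt=0.4125\,gt .
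\]
Hence $L_1(0)\ge L_1(D)\ge0.3\,gt$. For $i\notin\{-1,0,1\}$, the function $L_i$ is increasing and $L_i(0)\ge g^2t/4$. So the lemma applies. It gives a time $t'$ with
\[
g^2t-O(\eta t)\le t'-t\le0.42\,gt .
\]

\paragraph{Seller $1$ cuts its price.}
At time $t'$ only seller $0$ has incumbent $M$. Take $j=1$ and $r=-1$. Again each has one neighbor at $M$ and one at $1$. Seller $1$ earns $0$, and would earn $2M\ge\ell+g$ at its reserve. All other sellers earn at least $1$, so their functions $L_i$ are increasing. We have
\[
S_0(t')=h(t'-t)+O(\eta t)\ge g^3t/2\ge\zeta t',
\]
and $S_i(t')\ge g^2t/4\ge\zeta t'$ for $i\notin\{-1,0,1\}$. By~\eqref{eq:S1}, the new value of $D$ is
\[
S_1(t)/\ell-(t'-t)+o(t)\in[\,0.3\,gt,\ t/2\,].
\]
So the lemma applies again. It gives a time $t''$ such that $d:=t''-t$ equals $S_1(t)/\ell+O(\eta t)$. By~\eqref{eq:S1} and $\ell=1-g$,
\begin{align}
\label{eq:d}
d\ge0.75\,gt,\qquad 0.72\,g\le\frac d{t''}\le g+O(\eta),\qquad t''\le1.06\,t .
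\end{align}

\paragraph{The new wave.}
Sellers $0$ and $1$ now have incumbent $M$. We verify~\eqref{eq:wave} at time $t''$ with $f=1$, using Lemma~\ref{lem:switch}(c) and~\eqref{eq:d}.
\begin{itemize}
\item Seller $1$ has just switched, so $|S_1|\le2\eta t''$.
\item Seller $0$ has $S_0=hd+O(\eta t)$, which lies in $[0.5\,hgt'',\,1.1\,hgt'']$.
\item Seller $-1$ has $S_{-1}=g(t''-t')+O(\eta t)$, where $t''-t'\ge0.33\,gt$. So $S_{-1}$ lies between $g^2t''/4=(1-q_2)gt''$ and $gt''$.
\item For $2\le k\le n-2$ we have $S_{-k}(t'')=S_{-k}(t)+gd+o(t)$. This is at most $(g+\eta)t''$. Since $t\le(1-0.72g)t''$ and $0.72>2/3$, it is at least $gt''-q_kgt-o(t)\ge(1-q_{k+1})gt''$.
\end{itemize}
Thus there is a wave at seller $1$ at time $t''$.

\subsection{Induction}
\label{sec:induction}

Start in $\WW_{t_0}$ and repeat Section~\ref{sec:advance}, relabeling the sellers each time. Let $t_0<t_1<\cdots$ be the starting times of the successive switches. We check by induction that (R1)--(R3) hold at each $t_m$. For all switches constructed so far, Lemma~\ref{lem:switch} gives
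\[
(1+\zeta/2)\,t_m\le t_{m+1}\le2t_m .
\]

Conditions (R1) and (R2) are passed on by Lemma~\ref{lem:switch}(c). The tolerance never exceeds $\eta/2+\sum_mt_m^{-\omega/4}$, which is at most $\eta$ when $t_0$ is large.

For $m\le2n$ we have $t_m\le4^nt_0$, so (R3) follows from the definition of $\WW_{t_0}$. For $m>2n$, consider the preceding $2n$ switches, all of which start no earlier than $4^{-n}t_m$. They take the wave once around the ring. So each active price of each seller is the incumbent during one of them, and by Lemma~\ref{lem:switch}(b) it is posted there at least $(\zeta/2)4^{-n}t_m\ge\kappa t_m$ times. Each seller also plays the role of $j$ in one of them, so its dormant counts are at least $\Lambda_{i,p}(4^{-n}t_m)$ by Lemma~\ref{lem:switch}(d). This proves (R3), and the wave continues forever.

Lemma~\ref{lem:switch}(a) now shows that at most two sellers post a price other than $1$ in any round after $t_0$. In the notation of Section~\ref{sec:advance}, these are sellers $-1$ and $0$ during the raise. During the cut, they are seller $0$ and at most one of its neighbors.

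Finally, the total profit of seller $i$ after round $t$ is $\sum_pN_{i,p}(t)\muhat_{i,p}(t)$. By Lemma~\ref{lem:switch}(b), (R2) and (G3), dormant prices account for $o(t)$ of the rounds and $o(t)$ of this sum, while both active estimates are at least $\ell-\eta-o(1)$. The average profit therefore has lower limit at least $\ell-\eta\ge1-1/H$. In the original units this is $H-1$. \qed

\section{Proof of Key Lemmas}
\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:good}}

By the Gaussian tail bound, (G1) fails with probability at most $2nK\sum_{s>t_0}s^{-(1+\eta)^2}$.

The waiting time for a draw of at least $(1-\eta)\sqrt{2\log s}$ is geometric, with success probability $s^{-(1-\eta)^2-o(1)}$. It exceeds $s^{1-\eta}$ with probability at most $\exp(-s^{\eta(1-\eta)-o(1)})$. This is summable in $s$, which handles (G2).

For (G3), fix $i$ and $p$. When the count equals $N$, the quantity $N(\muhat_{i,p}-\mubar_{i,p})$ is a sum of at most $N$ conditionally sub-Gaussian terms. By the exponential supermartingale bound, the probability that the count reaches $N$ and this sum exceeds $N^{3/5}$ in absolute value is at most $2\exp(-N^{1/5}/(2\sigma^2))$. (If $\sigma=0$ there is nothing to prove.) Sum this over all $N\ge N_{i,p}(t_0)$. On $\WW_{t_0}$, the smallest count tends to infinity with $t_0$.

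All three failure probabilities therefore tend to zero, uniformly over the history. \qed

\subsection{Proof of Lemma~\ref{lem:switch}}

Throughout the proof, incumbents, reserves, gaps and surpluses refer to $x$. Put $\rho=t^{-\omega/3}$. Call a round \emph{clean} if every dormant price $p$ posted in it has expected profit $v(p)$. Call a seller \emph{protected} if the mean of its incumbent is at least $\ell+7\eta$. Counts are at most $2t$ before time $2t$, so in this range
\begin{align}
\label{eq:margin}
S_i\ge16\eta t\quad\Longrightarrow\quad\mubar_{i,x_i}\ge\ell+8\eta .
\end{align}

\paragraph{Step 1: Bounds on the samples.}
Active counts are at least $\kappa t$. So an active mean changes by $O(1/t)$ per round, and (G1) and (G3) give the following in every round of $(t,2t]$.
\begin{itemize}
\item[(F1)] Every active sample is within $\rho$ of its mean. In particular, a seller with $G_i>2\rho$ does not post its reserve.
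\end{itemize}
Two more facts hold in these rounds, as long as all earlier rounds after $t$ were clean and all reserve means have stayed within $2\eta$ of $\ell$. Note that clean rounds preserve (R2).
\begin{itemize}
\item[(F2)] Dormant prices are posted at most $E$ times in total, where $E=t^{1-\omega+o(1)}$.
\item[(F3)] A protected seller posts its incumbent.
\end{itemize}
For (F2), a posted dormant price must beat the sample of the reserve, which is at least $\ell-2\eta-\rho$. Its own estimate is at most $\ell-g+\eta+o(1)$. By (G1), this requires
\[
(1+\eta)\sqrt{2\gamma_i(2t)\log(2t)/N_{i,p}}\ge g/2 .
\]
Hence $N_{i,p}=O(\gamma_i(2t)\log t)$ at each such posting, and each posting increases $N_{i,p}$ by one.

For (F3), we use (R2), (R3), (G1), (G3) and~\eqref{eq:gamma}. Since $\Delta_p+4\eta\le1$, every dormant sample is at most
\[
v(p)+\eta+o(1)+(1+\eta)(\Delta_p+4\eta)\sqrt{\frac{\gamma_i(2t)\log(2t)}{\gamma_i(\kappa t)\log(\kappa t)}}\le\ell+6\eta+o(1).
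\]
The sample of the reserve is at most $\ell+2\eta+\rho$, while that of a protected incumbent is at least $\ell+7\eta-\rho$.

\paragraph{Step 2: The steady phase.}
Let $\tau$ be the first time after $t$ at which some gap is at most $2\rho$, or $2t-1$ if that is earlier. By (F1), no reserve is posted in $(t,\tau]$. We show by induction that these rounds are clean.

Suppose that the rounds in $(t,s]$ are clean, where $t\le s\le\tau$. By (F2), all but $E$ of them have profile $x$, so
\begin{align}
\label{eq:linear}
S_i(s)=L_i(s-t)+O(E)\qquad\text{for all }i.
\end{align}
The gap of $j$ at time $s$ is at least $2\rho-O(1/t)>0$. Hence $S_j(s)\ge-2\eta t$, and~\eqref{eq:linear} gives
\begin{align}
\label{eq:short}
s-t\le D+O(\eta t).
\end{align}
Likewise $S_r(t)\ge-2\eta t$ by (R1). From~\eqref{eq:linear}, \eqref{eq:short} and the hypotheses we obtain
\begin{align*}
S_i(s)&\ge\zeta t-O(\eta t)&&\text{for }i\notin\{j,r\},\\
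S_j(s)&\ge g\zeta t/2-O(\eta t)&&\text{if }s-t\le\zeta t/2,\\
S_r(s)&\ge g\zeta t/2-O(\eta t)&&\text{if }s-t\ge\zeta t/2 .
\end{align*}
For small $\eta$, each right side exceeds $16\eta t$. So at time $s$ at most one seller is unprotected, and it is $j$ or $r$. By (F3), all other sellers post their incumbents in round $s+1$. An unprotected seller therefore faces one neighbor at $M$ and one at $1$, and the round is clean by~\eqref{eq:v}. This completes the induction.

By~\eqref{eq:short} we have $\tau\le1.6\,t$, so some gap is indeed at most $2\rho$ at time $\tau$. It cannot be the gap of a protected seller. To exclude seller $r$, consider
\[
N_{r,x_r}\,(\mubar_{r,x_r}-\mubar_{r,y_r}-2\rho).
\]
By (R1) and (R3), this is at least $2\rho\kappa t$ at time $t$. It increases in every round with profile $x$, because $u_r(x)\ge\ell+g$. The other rounds change it by $O(E)=o(\rho t)$ in total. So it stays positive.

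Hence $0<G_j(\tau)\le2\rho$. It follows that $S_j(\tau)=O(\eta t)$, and then~\eqref{eq:linear} gives
\[
\tau=t+D+O(\eta t).
\]
In particular $\tau-t\ge\zeta t/2$, so $S_i(\tau)\ge16\eta t$ for all $i\ne j$.

\paragraph{Step 3: Seller $j$ catches up on exploration.}
Consider the last $\lfloor t^{1-\eta/2}\rfloor$ rounds up to $\tau$. Active means change by $o(1)$ over these rounds, so both active samples of $j$ are at most $\ell+\eta+o(1)$ in each of them.

Suppose that $N_{j,p}(\tau)<\Lambda_{j,p}(t)$ for some dormant $p$. By (G2), at least $t^{\eta/2}/3$ of these rounds $s$ have $Z_{j,p,s}\ge(1-\eta)\sqrt{2\log t}$. In each such round the sample of $p$ is at least
\[
v(p)-\eta-o(1)+(1-\eta)(\Delta_p+4\eta)\ge\ell+2\eta-o(1).
\]
So seller $j$ posts some dormant price in each such round. This contradicts (F2), since $E=t^{o(1)}$ when $\omega=1$. Hence $N_{j,p}(\tau)\ge\Lambda_{j,p}(t)$ for all dormant $p$.

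\paragraph{Step 4: The handover.}
Let $w=\lceil t^{1-0.3\omega}\rceil$ and $t'=\tau+w$. Over the rounds in $(\tau,t']$, every active mean moves by $O(t^{-0.3\omega})$. By~\eqref{eq:margin}, all sellers other than $j$ remain protected. By induction, they post their incumbents and all these rounds are clean.

Both active means of $j$ stay within $\eta+o(1)$ of $\ell$. So a round with profile $x$ lowers $\mubar_{j,x_j}$ by at least $g/(4t)$, and a round with profile $(y_j,x_{-j})$ raises $\mubar_{j,y_j}$ by at least $g/(4t)$. There are at most $E$ other rounds. Since $\rho$ and $E/t$ are both $o(w/t)$,
\[
G_j(t')\le2\rho-\frac{(w-E)g}{4t}+O(E/t)\le-4\rho .
\]
Thus the new incumbent $y_j$ leads by at least $4\rho\ge4(t')^{-\omega/3}$. Both active means of $j$ are within
\[
\xi+2\rho+O(t^{-0.3\omega})\le\xi+t^{-\omega/4}
\]
of $\ell$. In particular, its new surplus is at most $2\eta t'$ in absolute value.

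Every other seller has an unchanged reserve mean and a gap of at least $6\eta$. Its surplus is $L_i(t'-t)+O(E+w)$ by~\eqref{eq:linear}. All rounds were clean, so (R2) still holds. This proves (c). Steps 2 and 4 also give (a) and (b), and Step 3 gives (d). \qed

\subsection{Proof of Lemma~\ref{lem:reach}}

In every round, each price profile has strictly positive conditional probability under Algorithm~\ref{alg:ts}. Therefore any event that has positive probability when a fixed sequence of $t$ profiles is imposed also has positive probability under TS. It suffices to find such a sequence that leads to $\WW_t$.

We name a profile by the set of sellers who post $M$, with all others posting $1$. Let $a=g/\ell$, let $b$ be as in~\eqref{eq:facts}, let $z$ be large, and let $\varepsilon>0$ be a small constant. We first ignore noise, rounding and the initial count of one.

\paragraph{Main block.}
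Play $\emptyset$ for $z$ rounds, $\{-2\}$ for $az$ rounds, $\{-2,-1\}$ for $abz$ rounds, and $\{-1\}$ for $a(1+a-b)z$ rounds. The total length is $T=(1+a)^2z$. The table in Section~\ref{sec:outline} gives the following surpluses.
\begin{center}
\begin{tabular}{lll}
seller & price $1$ & price $M$\\ \hline
$0$ & $g(1+a)z-\ell a(1+a)z=0$ & not posted\\
$-1$ & $gz-\ell az=0$ & $ha(1+a)z=hgT$\\
$-2$ & between $g\ell^2T$ and $gT$ & $haz-(\ell-M)abz=0$\\
others & $gT$ & not posted
\end{tabular}
\end{center}
Every seller posts the price $1$ at least $z$ times. Its mean is $1$ for all sellers except $-1$ and $0$. The mean of $M$ for seller $-1$ is $2M$. All inequalities in~\eqref{eq:wave} hold for $f=0$, with slack proportional to $z$.

\paragraph{Reserve block.}
For each $i$, play $\{i\}$ for $(1-b)\varepsilon z$ rounds and $\{i,i+1\}$ for $b\varepsilon z$ rounds. Each seller then posts $M$ with profit $2M$ in $\varepsilon z$ rounds, and with profit $M$ in $b\varepsilon z$ rounds. This adds $h\varepsilon z-(\ell-M)b\varepsilon z=0$ to the surplus of $M$. So every reserve equal to $M$ has mean exactly $\ell$. Then play $\{0\}$ for $\eta\varepsilon z$ more rounds. This lifts the mean of $M$ for seller $0$ to at least $\ell+h\eta/2$.

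The whole block changes each surplus by $O(n\varepsilon z)$. It moves the means of the prices posted in the main block by $O(n\varepsilon)$. Hence, for small $\varepsilon$, the inequalities~\eqref{eq:wave} still hold with slack. All reserve means are within $\eta/4$ of $\ell$, and all gaps are bounded below by a positive constant.

\paragraph{Dormant block.}
For each seller $i$ and each dormant $p$, add $\lceil\Lambda_{i,p}(2z)\rceil$ rounds in which $i$ posts $p$, its predecessor posts $M$, and all others post $1$. Seller $i$ earns $v(p)$ in these rounds. The block has length $o(z)$.

\medskip
Given a large $t$, choose $z$ so that the three blocks have total length $t-o(t)\le t$, and fill the remaining rounds with the profile $\emptyset$. For small $\varepsilon$ we have $t\le2z$. So the count conditions in the definition of $\WW_t$ hold with $\kappa_0=\varepsilon/2$. All counts tend to infinity with $t$. Rounding, the initial counts and the $o(z)$ extra rounds therefore change each mean by $o(1)$, and the noise changes each estimate by an amount that tends to zero in probability. The remaining conditions hold with slack. Under the imposed sequence, the statistics thus lie in $\WW_t$ with probability tending to one. \qed

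\section{Proofs of Propositions~\ref{prop:eq} and~\ref{prop:poly}}
\label{app:props}

\subsection{Proof of Proposition~\ref{prop:eq}}

We return to integer prices. In a correlated equilibrium, let $p$ be the highest price recommended to any seller with positive probability. Suppose that $p\ge3$. The next lower price $p'$ then satisfies $2p'>p$. Let $\pi_i=\prob(p_i=p_{i-1}=p)$. On the event that $p$ is recommended to it, seller $i$ collects expected profit $p\,\pi_i$. By posting $p'$ on this event, it would collect at least $p'(\pi_i+\pi_{i+1})$. Summing the equilibrium conditions gives
\[
p\sum_i\pi_i\ge2p'\sum_i\pi_i ,
\]
so all $\pi_i$ vanish. A seller who is recommended $p$ then earns nothing, while the price $1$ always earns at least $1$. This is a contradiction.

Now take a coarse correlated equilibrium. Let $Y$ be the price paid by a uniformly random buyer, so that $V=\E Y$ is the average profit per seller. A seller who always posts $k$ sells to each of its two buyers whenever that buyer would otherwise have paid more than $k$. Averaging over the sellers gives $V\ge2k\,\prob(Y>k)$ for $k=1,\dots,K$. Hence
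\[
V=\sum_{k=0}^{K-1}\prob(Y>k)\le1+\int_0^K\min\Big\{1,\frac V{2s}\Big\}\,ds=1+\frac V2\Big(1+\log\frac{2K}V\Big).
\]
With $y=V/(2K)$, this reads $y+y\log y\le1/K$. Since $y\log y\ge-1/e$, we conclude that $V\le2K/e+2$. \qed

\subsection{Proof of Proposition~\ref{prop:poly}}

Every price $p\ge3$ in the restricted set has a next lower price $p'$ with $2p'>p$. So the argument above for correlated equilibria applies unchanged.

For the second claim, normalize as before and repeat the proof of Theorem~\ref{thm:main} with $\omega=1-\alpha$. Lemmas~\ref{lem:good} and~\ref{lem:reach} are unaffected, since $\Lambda_{i,p}(t)\to\infty$ and $\Lambda_{i,p}(t)=o(t)$.

Every dormant price now satisfies $p<M$, so its expected profit lies in $[0,2p]=[0,v(p)]$ at every profile. Replace (R2) by
\[
-\eta\le\mubar_{i,p}\le v(p)+\eta .
\]
This condition is preserved by all rounds, whether clean or not. Also drop the condition on dormant counts from (R3).

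In the proof of Lemma~\ref{lem:switch}, facts (F1) and (F2) remain valid, because they use only the upper bound in (R2) and $\gamma_i(t)\le t^{1-\omega+o(1)}$. We omit (F3), the verification that rounds are clean, and Step 3. Equation~\eqref{eq:linear} needs only (F1) and (F2), so the surplus bounds and the identification of $\tau$ in Step 2 are unchanged. In Step 4, protected sellers do not post their reserves, by (F1). So all but $E$ rounds of the handover have profile $x$ or $(y_j,x_{-j})$, which is all that the estimates there use.

Parts (b) and (c) of Lemma~\ref{lem:switch} therefore hold. Sections~\ref{sec:advance} and~\ref{sec:induction} need nothing more to continue the wave forever and to bound the average profits from below by $H-1$. \qed

\end{document}
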